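\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}

\title{A Short Proof of Minimum Subpacketization for Linear Demand-Private Caching with Two Users and Two Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coded caching scheme is demand-private if no user learns anything about the requests of the others. For two users, two files and a cache size of one file, Aravind, Sarvepalli and Thangaraj gave a linear demand-private scheme of rate $2/3$ with three subfiles. They also showed that linear demand-private schemes, with the transmitted coefficients announced in a header, achieve neither rate $1/2$ with two subfiles nor rate $2/3$ with three subfiles and uncoded caches. We give a short proof of these results in the same model. Both impossibility results come from one configuration of four caches and use only inclusions between subspaces. In particular, the case analysis for uncoded caches is replaced by the fact that a three-dimensional space has just three coordinate lines and three coordinate planes.
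\end{abstract}

\section{Introduction}
Caches filled while a network is idle reduce its load when it is busy. Maddah-Ali and Niesen \cite{mn} showed that the saving is larger when the server multicasts coded packets that help several users at once. To decode such a packet, a user has to be told how it was formed, and this can disclose what the other users requested.

Wan and Caire \cite{wc} and Kamath \cite{kamath} prevented this disclosure by hiding the real users among virtual ones. The price is a larger \textit{subpacketization}, the number of subfiles per file. For two users, two files and cache size $M=1$, their method reaches rate $R=2/3$ with six subfiles. The main result of Aravind \textit{et al.} \cite{ast} is that three subfiles suffice, and that linear schemes cannot do with fewer. They also showed that with three subfiles the caches must be coded. Their scheme is verified from tables. Their two impossibility proofs are separate. One goes through a normal form for the coefficient matrices, and the other through a case analysis of the possible caches.

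Kamath \textit{et al.} \cite{krd} then determined the exact trade-off for two users and two files; see also \cite{grkdk}. Their bound $3M+3R\ge5$ parallels a non-private three-user bound of Tian \cite{tian}. It is proved with a lemma on conditional distributions and three applications of the submodularity of entropy. Entropy methods have since been applied to more users \cite{llk}, unequal files and caches \cite{er} and large caches \cite{xu}. The bound of \cite{krd} holds for nonlinear schemes as well, and it implies the result on two subfiles. It does not imply the result on uncoded caches, since $(M,R)=(1,2/3)$ satisfies it. For that result, the only earlier proof we know is the one in \cite{ast}.

In this work, we reprove the two-user, two-file result of \cite{ast} from the definitions, within the linear model of that paper. The contributions are the following.
\begin{compactenum}[i)]
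\item We write the scheme of \cite{ast} as one cyclic formula, valid over every finite field, so that a single decoding argument replaces the tables.
\item We obtain both impossibility results from one argument, which needs no normal forms, entropy inequalities or lists of caches.
\item The argument applies to every linear demand-private scheme for two users and two files with $M+R<2$. With three subfiles, it shows that some cached packet must combine two subfiles of the \textit{same} file.
\end{compactenum}

Section~\ref{sec:ps} fixes the model. Section~\ref{sec:22} states the theorem, gives the scheme and relates the lower bounds to earlier arguments. Section~\ref{sec:conc} concludes. The lower bounds are proved in Appendices~\ref{app:two} and~\ref{app:three}.

\section{Problem Statement}\label{sec:ps}
\subsection{System setup}
A server holds two files $A$ and $B$. Each consists of $f$ subfiles, which are vectors of a common length over a finite field $\F$. Let $S$ be the column $(A_0,\ldots,A_{f-1},B_0,\ldots,B_{f-1})$. User~$i\in\{0,1\}$ has a demand $D_i\in\{0,1\}$, where $0$ stands for $A$ and $1$ for $B$. The demands are uniform and are independent of each other and of the files.

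In a \textit{linear} $(2,2;M,R)$ scheme, User~$i$ privately receives the cache $Z_i=C_iS$ and a header $\Theta(Z_i)$ that specifies the matrix $C_i$. After learning the demands, the server multicasts $X=TS$ and a header $\Theta(X)$ that specifies $T$. Each $C_i$ has at most $Mf$ rows, and $T$ has at most $Rf$ rows. The pair $(C_0,C_1)$ is independent of the demands, but may have any joint distribution. The matrix $T$ may depend on this pair, on the demands and on further randomness. We identify caches and transmissions with their matrices.

A cache $C$ \textit{decodes $A$ from $T$} if the rows of $[\,I_f\;\;0\,]$ lie in the span of the rows of $C$ and $T$. It \textit{decodes $B$ from $T$} if the rows of $[\,0\;\;I_f\,]$ do. With probability one, each user's cache must decode that user's demanded file from $T$. Prefetching is \textit{uncoded} if every row of every cache has at most one nonzero entry.

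\subsection{Demand privacy}
As in \cite{ast}, a scheme is \textit{demand-private} if
\begin{equation}
I\bigl(D_i,Z_i,\Theta(Z_i),X,\Theta(X);\,D_{1-i}\bigr)=0,\quad i=0,1.
\label{eq:priv}
\end{equation}
The lower bounds use only the consequence that $(D_i,C_i,T)$ is independent of $D_{1-i}$.

\section{Subpacketization for Two Users and Two Files}\label{sec:22}
\begin{theorem}\label{th:main}
The following hold for linear demand-private $(2,2;M,R)$ schemes over any finite field.
\begin{compactenum}[(a)]
\item There is a scheme with $M=1$, $R=2/3$ and $f=3$.
\item If $M+R<2$, then $f\ge3$.
\item If $M+R<2$ and $f=3$, then with positive probability some cached packet involves two or more subfiles of $B$. In particular, prefetching is not uncoded.
\end{compactenum}
\end{theorem}

Part (a) is the result of \cite[Sec.~III-A]{ast}. Part (b) at $(M,R)=(1,1/2)$ gives \cite[Lemma~3]{ast}, and part (c) at $(1,2/3)$ gives \cite[Lemma~4]{ast}.

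\subsection{A cyclic form of the $(M=1,R=2/3)$ scheme}
\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Define parity symbols $A_3$ and $B_3$ by
\begin{equation}
A_0+A_1+A_2+A_3=B_0+B_1+B_2+B_3=0.\label{eq:parity}
\end{equation}
Any three of the four symbols of a file determine it. Read indices modulo $4$, and put $J_k=\{k,k+1\}$ and
\begin{align*}
Y_k&=(A_k+A_{k+1},\;B_k+B_{k+1},\;A_{k+2}+B_k),\\
X_j&=(A_j,\;B_j).
\end{align*}
By \eqref{eq:parity}, a user holding $Y_k$ knows the sum of each file's symbols over $J_k$ and over its complement $J_{k+2}$. So $X_j$ reveals the symbols of both files on whichever of these two sets contains $j$. The packet $A_{k+2}+B_k$ then gives a third symbol of $A$ if $j\in J_k$, and a third symbol of $B$ if $j\in J_{k+2}$. Thus $Y_k$ decodes file $d\in\{0,1\}$ from $X_j$ whenever $j\in J_{k+2d}$.

The server draws independent uniform keys $k_0\in\{0,2\}$ and $k_1\in\{1,3\}$, and gives User~$i$ the cache $Y_{k_i}$ with header $k_i$. Put $\ell_i=k_i+2D_i \bmod 4$. Since $\ell_0$ is even and $\ell_1$ is odd, $J_{\ell_0}$ and $J_{\ell_1}$ share exactly one index $j$. The server sends $X_j$ with header $j$, and both users decode.

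Everything User~$i$ sees is a function of $(A,B,k_i,D_i,\ell_{1-i})$. This tuple is independent of $D_{1-i}$, because $\ell_{1-i}$ is uniform on its two values given $(A,B,k_i,D_0,D_1)$. Hence \eqref{eq:priv} holds.
\end{proof}

\begin{remark}
This is a description of the known scheme, not a new one. Over $\F_2$, after exchanging the symbol labels $2$ and $3$, the caches $Y_0,Y_2,Y_3,Y_1$ are row-equivalent to $Z_{00},Z_{01},Z_{10},Z_{11}$ in \cite[Table~I]{ast}. The last paragraph of the proof is the one-time pad argument used in \cite[Theorem~4]{krd}.
\end{remark}

\subsection{Lower bounds and their relation to earlier proofs}
Parts (b) and (c) are proved in Appendices~\ref{app:two} and~\ref{app:three}. We delete the coefficients of $A$, so that each cache becomes a subspace of $\F^f$. The subspaces of the two users are never nested, and privacy prevents one from being a hyperplane while the other is a line. For $f\le2$, no possibility remains. For $f=3$, we obtain four distinct subspaces of one dimension, whereas uncoded caches can supply only three.

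Two ingredients have precedents. The observation that privacy forces an alternative cache for the other user is from \cite[Appendix~B]{ast}. Lemma~\ref{lm:extreme} compares a transmission from which two caches decode the same file with one from which they decode different files. This comparison also ends \cite[Appendix~A]{ast} and underlies the entropy bound of \cite{krd}. What we add is its form as a statement about hyperplanes and lines, which serves both $f=2$ and $f=3$, and the count of four subspaces that removes the case analysis.

\section{Conclusion}\label{sec:conc}
We have given a short proof that, for two users and two files, three is the least subpacketization of a linear demand-private scheme with $M+R<2$, and that attaining it requires coded prefetching. The proof relies on linearity and on the header specifying the transmitted coefficients. It does not recover the full trade-off of \cite{krd}.

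\appendices
\section{Impossibility with fewer than three subfiles}\label{app:two}
\subsection{Notation and setup}
In both appendices, fix a linear demand-private scheme with $M+R<2$. Two caches are \textit{partners} if, with positive probability, they are held by the two users at the same time, in either order. For a cache or transmission $G$, let $V(G)\subseteq\F^f$ be the row space of the last $f$ columns of $G$, which hold the coefficients of $B$.

\subsection{Lemmas on partners}
\begin{lemma}[Four caches]\label{lm:four}
Let $P$ and $Q$ be partners. There are a transmission $T$, a partner $P'$ of $P$ and a partner $Q'$ of $Q$ such that $P$ and $P'$ decode $A$ from $T$, while $Q$ and $Q'$ decode $B$ from $T$.
\end{lemma}
\begin{proof}
The caches are independent of the demands. So, for some $T$, it happens with positive probability that one user holds $P$ and demands $A$, the other holds $Q$ and demands $B$, and $T$ is sent. By privacy, the first user's observation (cache $P$, demand $A$, transmission $T$) also occurs with positive probability when the other user demands $A$. Let $P'$ be a cache that the other user then holds with positive probability. The same argument for the holder of $Q$, with the other user demanding $B$, gives $Q'$.
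\end{proof}

\begin{lemma}[Decoding]\label{lm:dec}
If $C$ decodes $B$ from $T$, then $V(C)+V(T)=\F^f$. If $C$ decodes $A$ from $T$, then $V(C)+V(T)\ne\F^f$.
\end{lemma}
\begin{proof}
The space $V(C)+V(T)$ is the image of the joint row space of $C$ and $T$ under projection to the last $f$ coordinates. In the first case, the image contains all unit vectors. In the second, the kernel has dimension $f$, so the image has dimension at most $(M+R)f-f<f$.
\end{proof}

Consequently, if $C$ decodes $A$ and $C'$ decodes $B$ from the same transmission, then
\begin{equation}
V(C')\not\subseteq V(C).\label{eq:sep}
\end{equation}
By Lemma~\ref{lm:four}, this applies to partners in both orders. So \textit{the subspaces of partners are never nested}. In particular, their dimensions lie between $1$ and $f-1$.

\begin{lemma}[No hyperplane with a line]\label{lm:extreme}
There are no partners $P$, $Q$ with $\dim V(P)=f-1$ and $\dim V(Q)=1$.
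\end{lemma}
\begin{proof}
Suppose there are, and take $T$ and $P'$ from Lemma~\ref{lm:four}. By Lemma~\ref{lm:dec}, $V(Q)+V(T)=\F^f$, so $\dim V(T)\ge f-1$. By the same lemma, $V(P)+V(T)$ and $V(P')+V(T)$ are proper subspaces. Hence $V(T)$ is a hyperplane containing both $V(P)$ and $V(P')$. As $V(P)$ is itself a hyperplane,
\[
V(P')\subseteq V(T)=V(P).
\]
This is impossible, because $P$ and $P'$ are partners.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(b)}
Take any partners. Their subspaces have dimensions between $1$ and $f-1$, so $f\ge2$. If $f=2$, both dimensions equal $1=f-1$, contrary to Lemma~\ref{lm:extreme}. \qed

\section{Impossibility of uncoded prefetching with three subfiles}\label{app:three}
\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $f=3$. The subspaces of any two partners have dimension $1$ or $2$, and by Lemma~\ref{lm:extreme} their dimensions are equal. Take caches $P',P,Q,Q'$ as in Lemma~\ref{lm:four}. Neighbours in this list are partners, so
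\[
V(P'),\quad V(P),\quad V(Q),\quad V(Q')
\]
are all lines or all planes. The first two are distinct because $P'$ and $P$ are partners, and the last two are distinct for the same reason. Each of the first two differs from each of the last two by \eqref{eq:sep}. We therefore have four distinct lines or four distinct planes in $\F^3$.

If every cached packet involved at most one subfile of $B$, each of these subspaces would be spanned by unit vectors. But $\F^3$ has only three such lines and three such planes.
\end{proof}

\end{document}
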